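\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\pref}{\pi_{\rm ref}}
\newcommand{\one}{\mathbf 1}

\title{\textbf{When Stopped Mixtures Explore: KL-Regularized Reinforcement Learning without Structural Assumptions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study KL-regularized reinforcement learning with unknown stochastic transitions. Fast rates in this setting have required tabular or linear structure, or Bellman completeness together with a bounded eluder dimension. We show that none of these is needed. Let the episode reward lie in $[0,1]$ and let the KL penalty have weight $1/\eta$, where $\eta\ge1$. Given any $N$ policies that include the optimal one, our algorithm has regret $O(\eta e^{\eta}\log^2T\log(NT/\delta))$ with probability $1-\delta$. The bound does not depend on the horizon or on the numbers of states and actions, and the factor $e^\eta\log N$ is necessary up to powers of $\eta$. Under a one-step boundedness condition, the guarantee extends to misspecified classes and to adversarial transitions and rewards. This gives polylogarithmic regret in regularized general-sum games and in multi-turn preference learning.
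\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is often used to improve a given reference policy, with a KL penalty for departing from it \citep{ouyang2022}. When a language model writes a single response, the next state is determined by the next token. When it talks to a user, calls a tool or faces another agent, the transitions are random and unknown \citep{shani2024}.

The theory of the two cases differs considerably. With deterministic transitions, \citet{xie2024} work with a policy class that contains the optimal policy, and \citet{zhou2025} reduce the problem to online learning under realizability alone. Both arguments depend on determinism and leave the stochastic case open. With stochastic transitions, fast rates are known for tabular and linear Markov decision processes (MDPs) \citep{tiapkin2023,tiapkin2024}. For general function classes, \citet{zhao2025} obtain logarithmic regret under Bellman completeness, with a bound that grows with the horizon and the eluder dimension. Without regularization, some structure of this kind is unavoidable \citep{krishnamurthy2016,weisz2021}. We ask whether this is still so under the KL penalty:

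\begin{quote}
\emph{When transitions are stochastic, is realizability alone enough for polylogarithmic regret in KL-regularized RL, without exponential dependence on the horizon?}
\end{quote}

We prove that it is, and that the horizon can be removed from the bound altogether. We start from an idea of \citet{wang2026} for contextual bandits. Any two Gibbs policies have likelihood ratio at most $e^{2\eta}$, so data collected by one of them can evaluate all the others, and the eluder dimension is not needed. With stochastic transitions this fails at the level of trajectories. The ratio can be $e^{\Omega(\eta H)}$ over $H$ steps, even when the total reward is at most one.

We therefore enforce the ratio bound. The learner plays a mixture of the candidate policies. It stops a candidate as soon as that candidate's likelihood ratio to the mixture exceeds $e^{\eta+2}$. A mixture pays a smaller KL penalty than its components do on average, and a stop occurs only when this saving exceeds the entire range of the reward. The rest of the saving pays for the variance of the estimates. Our contributions are the following.

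\begin{itemize}
\item We prove polylogarithmic regret against any finite policy class with bounded one-step ratios to the reference policy. The environment may be partially observed and adversarial. Under realizability, no boundedness condition is needed. To our knowledge, this is the first such guarantee for stochastic transitions that avoids both structural assumptions and exponential dependence on the horizon.

\item We show that the bound is optimal up to powers of $\eta$ and $\log T$. We also show that a learner whose data-collection policies are fixed in advance needs $\varepsilon^{-\Omega(\eta)}$ episodes to reach accuracy $\varepsilon$, whereas ours needs order $1/\varepsilon$ up to logarithms.

\item We obtain $\widetilde O(1/T)$ convergence to coarse correlated equilibria of regularized games under independent learning, and polylogarithmic regret for multi-turn learning from general preferences.
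\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:main} gives the algorithm, its guarantee and the lower bounds. Section~\ref{sec:games} treats games and preferences. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\paragraph{RL with a Policy Class.}
Trajectory-level importance sampling can evaluate any class of $N$ policies, at a cost exponential in the horizon \citep{kearns1999}. Without regularization, order $\min\{A^H,N\}$ episodes can be necessary with $A$ actions \citep{krishnamurthy2016}. \citet{jia2023} study which policy classes avoid this cost, and \citet{eldowa2024} bound the regret of exponential weights by an information capacity of the class. Against adversarial opponents, even tabular Markov games have lower bounds exponential in the horizon \citep{tian2021,liu2022}. Our results do not contradict these lower bounds, because they concern the regularized objective.

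\paragraph{KL-Regularized Bandits, RL and Games.}
The closest result is that of \citet{wang2026}. For realizable stochastic contextual bandits, they prove that greedy sampling has regret $O(\eta e^{2\eta}\log T\log(NT/\delta))$, with $e^{3\eta}$ in place of $e^{2\eta}$ for general preferences. For MDPs, in addition to the work cited above, \citet{liu2026} gives sharp tabular rates with a simulator, and \citet{foster2025} treat linear optimal value functions with resets. \citet{neu2017} obtain polylogarithmic regret for KL control costs with known dynamics and full information. For regularized games, \citet{nayak2025} prove logarithmic regret in the linear zero-sum case, while \citet{zhang2026} and \citet{chen2026} study offline learning under coverage assumptions.

\paragraph{Tools.}
Our algorithm follows the pattern of \texttt{EXP4} \citep{auer2002}. Its update uses the logarithmic smoothing of importance-weighted losses studied by \citet{sakhi2024}. The formula for the KL divergence of a mixture is the compensation identity \citep{topsoe2000}, and the saving it describes is a mutual information. Charging errors to a mutual information is familiar from \citet{russo2016}. Here that quantity is part of the objective itself. The new ingredient is the stopping rule, which lets this one quantity pay for both bias and variance.

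\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. Logarithms are natural unless a base is shown. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\subsection{KL-Regularized Episodic RL}

An episode consists of observations and actions $x_1,a_1,\dots,x_H,a_H$, followed by a reward $r\in[0,1]$. Observations lie in a finite set of arbitrary size, and actions lie in a set $\A$ of size $A$. The history at step $h$ is $s_h=(x_1,a_1,\dots,x_h)$. An \emph{environment} specifies the law of $x_1$, the law of $x_{h+1}$ given $(s_h,a_h)$, and the law of $r$ given $(s_H,a_H)$. This covers MDPs and partially observed MDPs whose total reward lies in $[0,1]$.

A \emph{policy} $\pi$ maps histories to distributions on $\A$. We write $\Pp^\pi$ and $\E^\pi$ for the law of an episode under $\pi$ and its expectation. The known reference policy $\pref$ has full support. Let
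\[
\nu_h^\pi:=\prod_{i=1}^h\frac{\pi(a_i\mid s_i)}{\pref(a_i\mid s_i)},\qquad \nu_0^\pi:=1 .
\]
The KL cost of $\pi$ is
\begin{equation}\label{eq:cost}
C(\pi):=\E^\pi[\log\nu_H^\pi]=\KL(\Pp^\pi\|\Pp^{\pref})
=\E^\pi\sum_{h=1}^H\KL\bigl(\pi(\cdot\mid s_h)\,\|\,\pref(\cdot\mid s_h)\bigr).
\end{equation}

\paragraph{Learning objective.}
For $\eta>0$, the regularized value of $\pi$ is
\[
J(\pi):=\E^\pi[r]-\eta^{-1}C(\pi).
\]
In episode $t\in[T]$ the learner chooses a policy $\pi_t$. The environment of that episode may depend on the whole past and on $\pi_t$, and we denote its value function by $J_t$. The learner observes one episode generated by $\pi_t$ and nothing else. Given a class $\Pi$ of $N$ policies, the regret is
\[
\Reg(T):=\max_{\pi\in\Pi}\sum_{t=1}^T\bigl(J_t(\pi)-J_t(\pi_t)\bigr).
\]
The policies $\pi_t$ need not belong to $\Pi$. Our only condition on the class concerns single steps.

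\begin{assumption}[One-Step Boundedness]\label{ass:bound}
There is a known $B\ge\max\{1,\eta\}$ such that $\pi(a\mid s)\le e^B\pref(a\mid s)$ for all $\pi\in\Pi$, all histories $s$ and all actions $a$.
\end{assumption}

Our bounds are polynomial in $B$. If $\pref$ is uniform, every class satisfies the assumption with $B=\max\{1,\eta,\log A\}$. The next standard lemma shows that the optimal policy always satisfies it with $B=\max\{1,\eta\}$.

\begin{lemma}[Optimal Policy]\label{lem:gibbs}
Fix an environment. Define $Q^\star(s_H,a)=\E[r\mid s_H,a]$ and, by backward induction,
\[
V^\star(s_h)=\eta^{-1}\log\sum_a\pref(a\mid s_h)e^{\eta Q^\star(s_h,a)},\qquad
Q^\star(s_{h-1},a)=\E[V^\star(s_h)\mid s_{h-1},a].
\]
These functions take values in $[0,1]$. The Gibbs policy $\pi^\star(a\mid s)=\pref(a\mid s)e^{\eta(Q^\star(s,a)-V^\star(s))}$ satisfies, for every policy $\pi$,
\[
J(\pi^\star)-J(\pi)=\eta^{-1}\KL(\Pp^\pi\|\Pp^{\pi^\star}).
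\]
\end{lemma}

We call a problem \emph{realizable} if the environment is the same in all episodes and $\pi^\star\in\Pi$. A class of $N$ functions containing $Q^\star$ gives such a policy class, as does a class of $N$ models containing the true one.

\section{KL-Regularized RL with Reward Feedback}\label{sec:main}

\begin{algorithm}[t]
\caption{\texttt{SMS}}\label{alg:sms}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Pi,\eta,\pref,B,T$
\STATE Set $m=\lceil\log_2T\rceil+1$, \ $\Lambda=5Bm$, \ $M=e^{\eta+2}$, \ $\alpha=1/(72M\Lambda^2)$
\STATE Form the experts $\G=(\pi^{(j)})_{\pi\in\Pi,\,j\in[m]}$ and set $W_1(g)=1$ for all $g\in\G$
\FOR{episode $t=1,\dots,T$}
\STATE Let $\pi_t$ be the stopped mixture with weights $p_{t,g}=W_t(g)/\sum_{g'}W_t(g')$
\STATE Run $\pi_t$ for one episode and observe the reward
\STATE Compute $y_{t,g}=\widehat\ell_g-b$ for all $g\in\G$ by Eqs.~\eqref{eq:est} and~\eqref{eq:base}
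\STATE Update $W_{t+1}(g)=W_t(g)/(1+\alpha y_{t,g})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our algorithm, \texttt{SMS} (Stopped Mixture Sampling), is given in Algorithm~\ref{alg:sms}, which also defines the parameters $m,\Lambda,M$ and $\alpha$.

\paragraph{\texttt{SMS} Algorithm.}
Each $\pi\in\Pi$ is first replaced by $m$ truncated copies, called experts. Let $\sigma_j$ be the first step $h$ with $\log\nu_h^\pi>4Bj$, or $\infty$ if there is none. The expert $\pi^{(j)}$ follows $\pi$ at steps $h\le\sigma_j$ and follows $\pref$ afterwards. By Assumption~\ref{ass:bound}, every expert $g$ has $\nu_h^g\le e^\Lambda$ for all $h$. This truncation only bounds the KL penalty. The much smaller bound $M$ on the importance weights comes from the next construction.

\begin{definition}[Stopped Mixture]\label{def:mix}
Let $p$ be a distribution on $\G$ with full support, and set $L_{g,0}=1$. Call $g$ \emph{active} at step $h$ if $L_{g,i}\le M$ for all $i<h$. Let $\bar g(\cdot\mid s_h)$ equal $g(\cdot\mid s_h)$ if $g$ is active, and $\pref(\cdot\mid s_h)$ otherwise. The stopped mixture $\mu$ and the ratios $L_{g,h}$ are defined recursively by
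\[
\mu(a\mid s_h)=\sum_gp_gL_{g,h-1}\,\bar g(a\mid s_h),\qquad
L_{g,h}=L_{g,h-1}\frac{\bar g(a_h\mid s_h)}{\mu(a_h\mid s_h)} .
\]
The stopping time $\tau_g$ is the first $h\in[H]$ with $L_{g,h}>M$, or $\infty$ if there is none.
\end{definition}

After the episode, the algorithm estimates the loss of each expert. An expert that was stopped is treated as if it had earned the full reward, but it is charged for the KL penalty incurred up to the stop. Let $c(v):=\max\{\Lambda+\log v,0\}$, with $c(0)=0$. Let
\[
\A_{g,h}:=\{a:\ L_{g,h-1}\,g(a\mid s_h)>M\mu(a\mid s_h)\}
\]
be the set of actions that would stop an active expert $g$ at step $h$. The estimate is
\begin{equation}\label{eq:est}
\begin{aligned}
\widehat\ell_g:={}&\one\{\tau_g=\infty\}\,L_{g,H}\bigl(\eta(1-r)+c(\nu_H^g)\bigr)\\
&+\sum_{h=1}^{\tau_g\wedge H}L_{g,h-1}\sum_{a\in\A_{g,h}}g(a\mid s_h)\,
c\Bigl(\nu_{h-1}^g\frac{g(a\mid s_h)}{\pref(a\mid s_h)}\Bigr).
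\end{aligned}
\end{equation}
The second line sums exactly over the stopping action, so no importance weight in Eq.~\eqref{eq:est} exceeds $M$. From every estimate we subtract the same baseline,
\begin{equation}\label{eq:base}
b:=\eta(1-r)+c(\nu_H^\mu).
\end{equation}
All of these quantities can be computed from the observed episode and the known policies.

\begin{theorem}[Regret Bound for \texttt{SMS}]\label{thm:main}
Suppose Assumption~\ref{ass:bound} holds, and let $T\ge2$ and $\delta\in(0,1)$. For any adaptively chosen environments, with probability at least $1-\delta$,
\[
\Reg(T)\le1+\frac1\eta\Bigl(1+144\,e^{\eta+2}\Lambda^2\log\frac{2Nm}{\delta}\Bigr)
=O\Bigl(\frac{B^2e^\eta}{\eta}\log^2T\,\log\frac{NT}{\delta}\Bigr).
\]
\end{theorem}

\paragraph{Proof Sketch of Theorem~\ref{thm:main}.}
There are three steps. We first show that the mixture outperforms the optimistic estimates of its components by some margin. We then bound the second moment of those estimates by the same margin. The two terms cancel in the analysis of the weights.

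Fix one episode, with its environment and its weights $p$. Define the loss of a policy by
\[
\ell(\pi):=\eta+\Lambda-\eta J(\pi)=\E^\pi\bigl[\eta(1-r)+\Lambda+\log\nu_H^\pi\bigr].
\]
With $\varphi(u):=u\log u-u+1\ge0$, define
\[
\beta_g:=\Pp^{\bar g}(\tau_g\le H),\qquad
\Phi_g:=\E^\mu\bigl[\one\{\tau_g=\infty\}\varphi(L_{g,H})\bigr],\qquad
\Delta_g:=\Phi_g+\beta_g .
\]

\paragraph{Step 1: The mixture pays for stopping.}
Granting the full reward to a stopped expert understates its loss by at most $\eta\beta_g$. Mixing lowers the KL cost by $\sum_gp_g\KL(\Pp^{\bar g}\|\Pp^\mu)$, and each of these divergences is at least $\Phi_g+(\eta+1)\beta_g$. A margin of $\Delta_g$ remains.

\begin{lemma}[Loss Decomposition]\label{lem:decomp}
For every expert $g$, $\E^\mu[\widehat\ell_g]\le\ell(g)+e^{-\Lambda}$. Moreover,
\[
\ell(\mu)\le\sum_gp_g\bigl(\E^\mu[\widehat\ell_g]-\Delta_g\bigr).
\]
\end{lemma}

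\paragraph{Step 2: Upper bound on the second moment.}
An estimate can differ from the baseline only to the extent that its expert differs from the mixture. The ratio bound $M$ makes this quantitative.

\begin{lemma}[Second Moment Bound]\label{lem:var}
For every expert $g$, the variable $y_g=\widehat\ell_g-b$ satisfies $y_g\ge-3\Lambda$ and $\E^\mu[y_g^2]\le36M\Lambda^2\Delta_g$.
\end{lemma}

\paragraph{Step 3: Summation over episodes.}
The weight update incurs a second-order term $2\alpha\sum_gp_g\E^\mu[y_g^2]$ in each episode. By Lemma~\ref{lem:var} and the choice of $\alpha$, this is at most the margin $\sum_gp_g\Delta_g$. The total excess loss over any expert is therefore $O(\alpha^{-1}\log(Nm/\delta))$. Finally, Lemma~\ref{lem:trunc} in the Appendix shows that every policy in $\Pi$ has a truncated copy whose total value is smaller by at most one.

\paragraph{The Realizable Case.}
Theorem~\ref{thm:main} answers the question in the Introduction.

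\begin{corollary}[Realizability Suffices]\label{cor:real}
Let $\eta\ge1$ and consider any realizable problem, without Assumption~\ref{ass:bound}. There is an algorithm such that, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\bigl(J(\pi^\star)-J(\pi_t)\bigr)=O\Bigl(\eta e^\eta\log^2T\,\log\frac{NT}\delta\Bigr).
\]
It also outputs a single policy whose suboptimality is at most this bound divided by $T$.
\end{corollary}

\paragraph{Lower Bounds.}
The factor $e^\eta\log N$ is already needed at horizon one, by the usual search for a single rewarding action.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Let $\eta\ge2$, let $d\ge1$ be an integer, and set $N=\lceil e^\eta\rceil^d$. There is a class of $N$ policies, with $H=1$, such that every learner has
\[
\E[\Reg(T)]\ge\frac1{16\eta}\min\Bigl\{T,\ \frac{e^\eta\log N}{8(\eta+1)}\Bigr\}
\]
on some realizable problem with this class.
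\end{theorem}

For these $N$ and for $T\ge e^\eta\log N$, the minimax regret in the realizable case is thus $e^\eta\log N$, up to powers of $\eta$ and $\log T$. In this sense, long horizons and stochastic transitions make the problem no harder than a contextual bandit.

They do change how data must be collected. With deterministic transitions, the product defining $\nu_H^{\pi^\star}$ telescopes and is at most $e^\eta$, so the reference policy covers the optimal policy. With stochastic transitions, no policy chosen in advance can play this role.

\begin{theorem}[Lower Bound for Passive Data Collection]\label{thm:passive}
Let $\eta\ge8$, $H\ge2$ and $\varepsilon=4^{1-H}/(6\eta)$. There is a known family of at most $e^{\eta H/2}$ MDPs with the following property. Suppose a learner fixes the policies for all of its $n$ episodes in advance, where
\[
n\le\tfrac14(6\eta\varepsilon)^{-\eta/3}.
\]
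Then on some MDP in the family, its output is more than $\varepsilon$-suboptimal with probability at least $3/8$.
\end{theorem}

This family has $\log N=O(\eta\log(1/\varepsilon))$. For fixed $\eta$, Corollary~\ref{cor:real} learns it in $\widetilde O(1/\varepsilon)$ episodes.

\paragraph{Trade-offs Between Mixing and Structured Exploration.}
When Bellman completeness holds and the eluder dimension is small, the bound of \citet{zhao2025} is polynomial in $\eta$, so it is the better one under weak regularization. Our bound is better when $e^\eta$ is small relative to the horizon and dimension factors, and it applies when there is no such structure. Our guarantee is statistical: \texttt{SMS} enumerates the class and uses $O(NmA)$ operations per step.

Without realizability, it is essential that the learner may play policies outside $\Pi$. If $\pref$ is uniform and $\Pi$ consists of all deterministic action sequences, then all members of $\Pi$ have the same KL cost. A learner confined to $\Pi$ then faces an unregularized bandit with $A^H$ arms.

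\section{KL-Regularized Games and Preference Feedback}\label{sec:games}

Theorem~\ref{thm:main} allows the environment to change between episodes, so it applies when other agents are learning too. In this section $\eta\ge1$.

\subsection{Adversarial Transitions and General-Sum Games}

\begin{corollary}[Competing with All Markov Policies]\label{cor:tab}
Suppose there are $S$ observations and $\pref$ is uniform. There is an algorithm that, for adversarial transitions and rewards, has regret at most
\[
e^\eta\,HSA\cdot\mathrm{poly}\bigl(\eta,\log(HAT/\delta)\bigr)
\]
against the best Markov policy, with probability at least $1-\delta$.
\end{corollary}

Next consider an episodic game with $k$ players. Player $i$ has its own observations, its own reward in $[0,1]$, a reference policy, and a class $\Pi_i$ of at most $N$ policies satisfying Assumption~\ref{ass:bound}. Its utility is its expected reward minus $\eta^{-1}$ times the expected sum of its own one-step KL divergences.

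\begin{corollary}[Coarse Correlated Equilibria]\label{cor:cce}
Let every player run \texttt{SMS} on its own observations for $T$ episodes, and draw one of the $T$ policy profiles uniformly. With probability at least $1-\delta$ over the run, no player $i$ can increase its expected utility under this draw by more than
\[
O\Bigl(\frac{B^2e^\eta}{\eta T}\log^2T\,\log\frac{kNT}\delta\Bigr)
\]
by switching to a fixed policy in $\Pi_i$.
\end{corollary}

\subsection{General Preference Model}

We now turn to multi-turn preference learning \citep{shani2024}. The transitions are fixed and unknown, and there is no reward. For two trajectories $\omega,\omega'$ with the same first observation, an unknown number $P(\omega\succ\omega')=1-P(\omega'\succ\omega)$ gives the probability that $\omega$ is preferred. Let $P(\pi\succ\pi')$ be its mean when the two trajectories are generated by $\pi$ and $\pi'$, independently given a common $x_1$. The exploitability of $\pi$ is
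\[
\Gap(\pi):=\max_{\pi'}\Bigl\{P(\pi'\succ\pi)-\eta^{-1}C(\pi')\Bigr\}-\Bigl(\tfrac12-\eta^{-1}C(\pi)\Bigr),
\]
where the maximum is over \emph{all} policies. An equilibrium policy is one with zero exploitability.

\begin{assumption}[Equilibrium Realizability]\label{ass:eq}
The class $\Pi$ contains an equilibrium policy $\pi^\dagger$.
\end{assumption}

In round $t$ the learner generates two trajectories from $\pi_t$, independently given a common $x_1$, and receives one preference label. We pass the first trajectory to \texttt{SMS}, with reward one if it was preferred and zero otherwise.

\begin{theorem}[Regret Bound under the General Preference Model]\label{thm:pref}
Under Assumption~\ref{ass:eq}, the algorithm of Corollary~\ref{cor:real}, run in this way, satisfies with probability at least $1-\delta$
\[
\sum_{t=1}^T\Gap(\pi_t)=O\Bigl(\eta^3e^\eta\log^2T\,\log\frac{NT}\delta\Bigr).
\]
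\end{theorem}

At $H=1$, the left side is the general-preference regret of \citet{wang2026}. Theorem~\ref{thm:pref} holds at every horizon and reduces the exponential factor from $e^{3\eta}$ to $e^\eta$, at the price of a factor $\eta^2\log T$. It needs no model of the preferences or the transitions, and $\Pi$ need not contain best responses.

\section{Conclusion}

Realizability alone gives polylogarithmic, horizon-free regret in KL-regularized RL with stochastic transitions. The likelihood-ratio bound that holds automatically in bandits can be imposed by stopping, and the KL saving of a mixture covers the cost. The same argument handles misspecified classes, adversarial environments and multi-turn preferences. We have not determined the exact powers of $\eta$ and $\log T$, and we do not know whether the same guarantee can be achieved with an optimization oracle in place of enumeration.

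\appendix

\section{Notations}

\begin{center}\small
\begin{tabular}{p{0.2\linewidth}p{0.72\linewidth}}
\hline
\textbf{Notation}&\textbf{Description}\\
\hline
$s_h$, $r$&History at step $h$ and episode reward.\\
$\nu_h^\pi$&Likelihood ratio of $\pi$ to $\pref$ over the first $h$ actions.\\
$C(\pi)$, $J(\pi)$, $\ell(\pi)$&KL cost, regularized value, and loss $\eta+\Lambda-\eta J(\pi)$.\\
$g$, $\bar g$, $\mu$&An expert, its stopped version, and the stopped mixture.\\
$L_{g,h}$, $\tau_g$&Likelihood ratio of $\bar g$ to $\mu$, and the first time it exceeds $M$.\\
$\Lambda$, $c(v)$&Upper bound on $\log\nu_h^g$, and the function $\max\{\Lambda+\log v,0\}$.\\
$\widehat\ell_g$, $b$, $y_g$&Loss estimate, baseline, and their difference.\\
$\beta_g$, $\Phi_g$, $\Delta_g$&Stopping probability, divergence on unstopped episodes, and their sum.\\
\hline
\end{tabular}
\end{center}

\section{Useful Properties of Stopped Mixtures}

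Fix an environment and weights $p$. Induction on $h$ in Definition~\ref{def:mix} gives $\sum_gp_gL_{g,h}=1$, so $\mu$ is a policy. If $L_{g,h-1}\bar g(a\mid s_h)>0$, then $\mu(a\mid s_h)>0$. Hence a history containing an action of $\mu$-probability zero occurs neither under $\mu$ nor under any $\bar g$. On such histories we let all of these policies equal $\pref$. The following properties hold.

\begin{itemize}
\item \textbf{(P1) Mixture of laws.}
We have $L_{g,h}=\nu_h^{\bar g}/\nu_h^\mu$. Therefore $\nu_h^\mu=\sum_gp_g\nu_h^{\bar g}$ and $\Pp^\mu=\sum_gp_g\Pp^{\bar g}$.

\item \textbf{(P2) Change of measure.}
The factors of the environment cancel in likelihood ratios, so $L_{g,H}$ is the density of $\Pp^{\bar g}$ with respect to $\Pp^\mu$. The process $(L_{g,h})_h$ is a $\Pp^\mu$-martingale. Functions of $s_h$ are reweighted by $L_{g,h-1}$, and functions of $(s_h,a_h)$ by $L_{g,h}$. In particular,
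\[
\beta_g=\E^\mu\bigl[\one\{\tau_g\le H\}L_{g,\tau_g}\bigr].
\]

\item \textbf{(P3) Bounded penalties.}
We have $\nu_h^{\bar g}=\nu^g_{h\wedge\tau_g}\le e^\Lambda$, and so $\nu_h^\mu\le e^\Lambda$. Every value of $c$ in Eqs.~\eqref{eq:est} and~\eqref{eq:base} lies in $[0,2\Lambda]$.

\item \textbf{(P4) Agreement before the stop.}
The policies $g$ and $\bar g$ agree at all steps $h\le\tau_g$. Their laws therefore agree on the event $\{\tau_g=\infty\}$. The last expression in Eq.~\eqref{eq:cost} has nonnegative terms, which vanish for $\bar g$ after $\tau_g$, so $C(\bar g)\le C(g)$.
\end{itemize}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

Besides Lemmas~\ref{lem:decomp} and~\ref{lem:var}, we need a comparison between the class and the experts.

\begin{lemma}[Truncation]\label{lem:trunc}
Under Assumption~\ref{ass:bound}, for every sequence of $T$ environments and every $\pi\in\Pi$, there is $j\in[m]$ such that $\sum_tJ_t(\pi^{(j)})\ge\sum_tJ_t(\pi)-1$.
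\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ denote expectation conditional on everything before episode $t$ is sampled, including $\pi_t$ and the environment of that episode. A subscript $t$ marks the quantities of episode $t$. Put $\bar b_t=\E_t[b_t]$.

Lemma~\ref{lem:var} gives $\alpha y_{t,g}\ge-3\alpha\Lambda\ge-1/2$, so all weights stay positive. For $u\ge-1/2$,
\[
\frac1{1+u}=1-u+\frac{u^2}{1+u}\le1-u+2u^2 .
\]
Let $Z_t=\sum_gW_t(g)$. By Lemma~\ref{lem:var}, $2\alpha\E_t[y_{t,g}^2]\le\Delta_{t,g}$. Together with Lemma~\ref{lem:decomp}, this gives
\begin{align*}
\E_t\Bigl[\frac{Z_{t+1}}{Z_t}\Bigr]
&\le1-\alpha\sum_gp_{t,g}\bigl(\E_t[\widehat\ell_{t,g}]-\bar b_t-\Delta_{t,g}\bigr)\\
&\le1-\alpha\bigl(\ell_t(\pi_t)-\bar b_t\bigr)
\le\exp\bigl(-\alpha(\ell_t(\pi_t)-\bar b_t)\bigr).
\end{align*}
For each expert $g$, the first part of Lemma~\ref{lem:decomp} gives
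\[
\E_t\Bigl[\frac{W_t(g)}{W_{t+1}(g)}\Bigr]=1+\alpha\E_t[y_{t,g}]
\le\exp\bigl(\alpha(\ell_t(g)+e^{-\Lambda}-\bar b_t)\bigr).
\]
Since $Z_1=Nm$ and $W_1(g)=1$, the nonnegative variables
\[
\frac{Z_{T+1}}{Nm}\exp\Bigl(\alpha\sum_t(\ell_t(\pi_t)-\bar b_t)\Bigr)
\quad\text{and}\quad
\frac{1}{W_{T+1}(g)}\exp\Bigl(-\alpha\sum_t(\ell_t(g)+e^{-\Lambda}-\bar b_t)\Bigr)
\]
have expectation at most one. Apply Markov's inequality and a union bound. With probability at least $1-\delta$, the first variable is at most $2/\delta$ and the second is at most $2Nm/\delta$ for every $g$. Multiplying the two bounds and using $Z_{T+1}\ge W_{T+1}(g)$, we obtain
\[
\sum_t\bigl(\ell_t(\pi_t)-\ell_t(g)\bigr)\le Te^{-\Lambda}+\frac2\alpha\log\frac{2Nm}\delta
\qquad\text{for all }g\in\G .
\]
The left side equals $\eta\sum_t(J_t(g)-J_t(\pi_t))$. Also $Te^{-\Lambda}\le1$ and $2/\alpha=144M\Lambda^2$. Applying Lemma~\ref{lem:trunc} to the realized sequence of environments finishes the proof.
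\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

\begin{proof}
On $\{h\le\tau_g\}$, we have $\tau_g=h$ exactly when $a_h\in\A_{g,h}$. By (P2), the term of index $h$ in the second line of Eq.~\eqref{eq:est}, taken as zero when $h>\tau_g$, therefore has expectation $\E^{\bar g}[\one\{\tau_g=h\}c(\nu_h^g)]$. On $\{\tau_g=h\}$ we have $\nu_h^g=\nu_H^{\bar g}$. Applying (P2) to the first line as well and summing gives
\begin{equation}\label{eq:mean}
\E^\mu[\widehat\ell_g]=\E^{\bar g}\bigl[\eta(1-r)\one\{\tau_g=\infty\}+c(\nu_H^{\bar g})\bigr].
\end{equation}

\paragraph{Comparison with the expert.}
By (P4), the reward term in Eq.~\eqref{eq:mean} is at most $\E^g[\eta(1-r)]$. For $v>0$,
\[
c(v)=\Lambda+\log v+\max\{\log(e^{-\Lambda}/v),0\}\le\Lambda+\log v+e^{-\Lambda}/v .
\]
Since $\E^{\bar g}[1/\nu_H^{\bar g}]\le1$ and $C(\bar g)\le C(g)$, we get $\E^{\bar g}[c(\nu_H^{\bar g})]\le\Lambda+C(g)+e^{-\Lambda}$. This proves the first claim.

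\paragraph{Comparison with the mixture.}
By (P1), $\Pp^\mu=\sum_gp_g\Pp^{\bar g}$, and $\log\nu_H^\mu=\log\nu_H^{\bar g}-\log L_{g,H}$ holds $\Pp^{\bar g}$-almost surely. Hence
\begin{equation}\label{eq:comp}
\ell(\mu)=\sum_gp_g\bigl(\ell(\bar g)-\KL(\Pp^{\bar g}\|\Pp^\mu)\bigr).
\end{equation}
From Eq.~\eqref{eq:mean}, $c(v)\ge\Lambda+\log v$ and $1-r\le1$, we obtain
\begin{equation}\label{eq:bias}
\ell(\bar g)\le\E^\mu[\widehat\ell_g]+\eta\beta_g .
\end{equation}
The function $\varphi$ is convex, so optional stopping and Jensen's inequality give
\[
\KL(\Pp^{\bar g}\|\Pp^\mu)=\E^\mu[\varphi(L_{g,H})]\ge\E^\mu[\varphi(L_{g,\tau_g\wedge H})].
\]
For $u>M$ we have $\varphi(u)\ge u(\log M-1)=(\eta+1)u$. By (P2),
\begin{equation}\label{eq:saving}
\KL(\Pp^{\bar g}\|\Pp^\mu)\ge\Phi_g+(\eta+1)\beta_g .
\end{equation}
Substituting Eqs.~\eqref{eq:bias} and~\eqref{eq:saving} into Eq.~\eqref{eq:comp} proves the second claim.
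\end{proof}

\subsection{Proof of Lemma~\ref{lem:var}}

\begin{proof}
We omit the subscript $g$. Since $m\ge2$, we have $\Lambda\ge10B$. By (P3), $0\le b\le\eta+2\Lambda$, so
\begin{equation}\label{eq:brange}
b+1+\log M\le2\Lambda+2\eta+3\le3\Lambda .
\end{equation}
As $\widehat\ell\ge0$, it follows that $y\ge-3\Lambda$.

Define
\[
\widetilde L=\one\{\tau=\infty\}L_H,\qquad
U_h=\one\{h\le\tau\}L_{h-1}\sum_{a\in\A_{g,h}}g(a\mid s_h),\qquad U=\sum_{h=1}^HU_h .
\]
The second line of Eq.~\eqref{eq:est} lies in $[0,2\Lambda U]$. Let $D$ be the first line minus $b$. If $\widetilde L=0$, then $|D|=b\le3\Lambda$. Otherwise $0<L_H\le M$, $\nu_H^g=L_H\nu_H^\mu$, and
\[
D=(L_H-1)b+L_H\bigl(c(\nu_H^g)-c(\nu_H^\mu)\bigr).
\]
The function $c$ is $1$-Lipschitz in $\log v$, so the last term is at most $L_H|\log L_H|$ in absolute value. For $u\in(0,1]$ we have $u|\log u|\le1-u$. For $u\in[1,M]$ we have $u\log u=(u-1)\log u+\log u\le(u-1)(1+\log M)$. By Eq.~\eqref{eq:brange}, in all cases
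\begin{equation}\label{eq:ybound}
|y|\le3\Lambda|\widetilde L-1|+2\Lambda U .
\end{equation}

On $(0,M]$ we have $\varphi''\ge1/M$, and $\varphi(1)=\varphi'(1)=0$. Thus $(u-1)^2\le2M\varphi(u)$ on $[0,M]$. Also $\Pp^\mu(\tau\le H)\le\beta/M$ by (P2). Therefore
\begin{equation}\label{eq:Lsq}
\E^\mu[(\widetilde L-1)^2]\le2M\Phi+\beta .
\end{equation}

Next, $U_h=\E^\mu[\one\{\tau=h\}L_h\mid s_h]$, so $\E^\mu[U]=\beta$. By optional stopping,
\[
\E^\mu\Bigl[\sum_{i\ge h}U_i\Bigm|s_h\Bigr]
=\E^\mu\bigl[\one\{h\le\tau\le H\}L_\tau\mid s_h\bigr]\le\one\{h\le\tau\}L_{h-1}\le M .
\]
Since $U^2\le2\sum_hU_h\sum_{i\ge h}U_i$ and $U_h$ is a function of $s_h$, we get $\E^\mu[U^2]\le2M\beta$. Combining this with Eqs.~\eqref{eq:ybound} and~\eqref{eq:Lsq} gives
\[
\E^\mu[y^2]\le18\Lambda^2(2M\Phi+\beta)+16\Lambda^2M\beta\le36M\Lambda^2(\Phi+\beta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trunc}}

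\begin{proof}
First fix one environment, and let $q_j=\Pp^\pi(\sigma_j\le H)$ for $j\ge1$. The policies $\pi$ and $\pi^{(j)}$ agree through step $\sigma_j$, so their expected rewards differ by at most $q_j$. For the same reason, $\nu_H^{\pi^{(j)}}=\nu^\pi_{\sigma_j\wedge H}$ has the same law under both policies. Hence
\[
C(\pi)-C(\pi^{(j)})=\E^\pi\bigl[\log\nu_H^\pi-\log\nu^\pi_{\sigma_j\wedge H}\bigr]
=\KL(\Pp^\pi\|\Pp^{\pi^{(j)}}).
\]

Let $E=\{\sigma_{j+1}\le H\}$. On $E$, Assumption~\ref{ass:bound} gives $\log\nu^\pi_{\sigma_j}\le4Bj+B$, while $\log\nu^\pi_{\sigma_{j+1}}>4Bj+4B$. The likelihood ratio of $\pi$ to $\pi^{(j)}$ at step $\sigma_{j+1}$ thus exceeds $e^{3B}$, and so $\Pp^{\pi^{(j)}}(E)\le e^{-3B}q_{j+1}$. By Lemma~\ref{lem:aux}(i), the divergence above is at least $(3B-1)q_{j+1}\ge2\eta q_{j+1}$. It follows that
\[
J(\pi^{(j)})-J(\pi)\ge2q_{j+1}-q_j .
\]

Now let $\bar q_j\in[0,T]$ be the sum of $q_j$ over the $T$ environments. If $\bar q_j\le2\bar q_{j+1}$ for some $j<m$, then $\pi^{(j)}$ has total value at least that of $\pi$. Otherwise $\bar q_m\le2^{1-m}T\le1$, and $\pi^{(m)}$ loses at most one.
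\end{proof}

\subsection{Proof of Corollary~\ref{cor:real}}

\begin{proof}
Modify each $\pi\in\Pi$ as follows. At every history $s$ where $\pi(a\mid s)>e^\eta\pref(a\mid s)$ for some $a$, replace $\pi(\cdot\mid s)$ by $\pref(\cdot\mid s)$. By Lemma~\ref{lem:gibbs}, this leaves $\pi^\star$ unchanged. The new class satisfies Assumption~\ref{ass:bound} with $B=\eta$, and Theorem~\ref{thm:main} gives the regret bound for \texttt{SMS} on this class.

Output the policy $\bar\pi(a\mid s_h)\propto\sum_t\nu_{h-1}^{\pi_t}\pi_t(a\mid s_h)$, using $\pref$ where all these weights vanish. By induction, $\nu_h^{\bar\pi}=T^{-1}\sum_t\nu_h^{\pi_t}$, so $\Pp^{\bar\pi}=T^{-1}\sum_t\Pp^{\pi_t}$. The expected reward is linear in the law and the KL cost is convex. Hence $J(\bar\pi)\ge T^{-1}\sum_tJ(\pi_t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $A=\lceil e^\eta\rceil\ge8$, let $\pref$ be uniform, and let the observation $x$ be uniform on $[d]$. For $\theta\in\A^d$, set $r=\one\{a=\theta_x\}$. Let $\Pi$ consist of the $A^d=N$ optimal policies. Each of them satisfies
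\[
\pi^\star(\theta_x\mid x)=\frac{e^\eta}{e^\eta+A-1}\ge\frac12 .
\]

Draw $\theta$ uniformly. Fix an episode $t$ with $t-1\le dA/8$. Let $x$ be its observation, and let $n$ be the number of earlier episodes with that observation. Then $\E[n]\le A/8$, so $\Pp(n>A/2)\le1/4$. Given the observations, $n$ guesses find the uniform action $\theta_x$ with probability at most $n/A$. Thus, with probability at least $5/8$, we have $n\le A/2$ and $\theta_x$ has not yet been played at $x$.

Condition on such a past and on $x$. Then $\theta_x$ is uniform on at least $A/2$ actions, so $\pi_t(\theta_x\mid x)$ has conditional mean at most $2/A\le1/4$. By the inequalities of Pinsker and Jensen, the conditional mean of $\KL(\pi_t(\cdot\mid x)\|\pi^\star(\cdot\mid x))$ is at least $2(1/4)^2=1/8$.

By Lemma~\ref{lem:gibbs}, each such episode has expected regret at least $5/(64\eta)\ge1/(16\eta)$, and all other episodes have nonnegative regret. There are at least $\min\{T,dA/8\}$ such episodes, and $dA\ge e^\eta\log N/(\eta+1)$. The bound holds on average over $\theta$, and hence for some $\theta$.
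\end{proof}

\subsection{Proof of Theorem~\ref{thm:passive}}

\begin{proof}
Let $A=\lfloor e^{\eta/2}\rfloor\ge54$ and let $\pref$ be uniform. The family is indexed by $\theta\in\A^H$. There are three states, \emph{live}, \emph{won} and \emph{lost}. The first is the initial state and the other two are absorbing. In the live state at step $h<H$, the action $\theta_h$ leads to live or won with probability $1/2$ each, and every other action leads to lost. The reward is one if $x_H$ is won, or if $x_H$ is live and $a_H=\theta_H$. Otherwise it is zero.

In the live state, $Q^\star$ is at least $1/2$ at $\theta_h$ and is zero at the other actions. So $\pi^\star$ plays $\theta_h$ with probability at least $e^{\eta/2}/(e^{\eta/2}+A-1)\ge1/2$. Let $s$ be the unique reachable history that is live at step $H$. It is determined by $\theta_1,\dots,\theta_{H-1}$, and $\pi^\star$ reaches it with probability $\rho^\star\ge4^{1-H}$. On the trajectory $(s,\theta_H)$ we have $\nu_H^{\pi^\star}\ge(A/2)^H$, which is the growth of the likelihood ratio mentioned in the Introduction.

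Draw $\theta$ uniformly. A policy chosen independently of $\theta$ reaches $s$ with probability $(2A)^{1-H}$ on average. Since $2A\ge e^{\eta/2}$ and $2\log4<3$,
\[
(2A)^{H-1}\ge(4^{H-1})^{\eta/3}=(6\eta\varepsilon)^{-\eta/3}\ge4n .
\]
Thus, with probability at least $3/4$, no episode reaches $s$. On this event, $\theta_H$ is uniform given the data, the output $\widehat\pi$ and $\theta_1,\dots,\theta_{H-1}$. At least half of the actions have $\widehat\pi(a\mid s)\le2/A$. With overall probability at least $3/8$, therefore, $\widehat\pi(\theta_H\mid s)\le2/A$.

In that case, Cauchy--Schwarz over the actions other than $\theta_H$ gives
\[
\gamma:=\sum_a\sqrt{\widehat\pi(a\mid s)\pi^\star(a\mid s)}\le\sqrt{2/A}+\sqrt{1/2}\le0.9 .
\]
Let $\widehat\rho$ be the probability that $\widehat\pi$ reaches $s$. Lemma~\ref{lem:aux}(ii), applied to the events $\{s_H=s,\ a_H=a\}$, gives
\[
\KL(\Pp^{\widehat\pi}\|\Pp^{\pi^\star})\ge\widehat\rho+\rho^\star-2\gamma\sqrt{\widehat\rho\rho^\star}
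\ge(1-\gamma^2)\rho^\star>\frac{4^{1-H}}6 .
\]
By Lemma~\ref{lem:gibbs}, the suboptimality exceeds $\varepsilon$. This has probability at least $3/8$ on average over $\theta$, and hence for some $\theta$.
\end{proof}

\section{Proofs for Section~\ref{sec:games}}

\subsection{Adversarial Transitions and General-Sum Games}

\begin{proof}[Proof of Corollary~\ref{cor:tab}]
For $\gamma\le1/2$, the simplex on $\A$ has an $\ell_1$-net of radius $\gamma$ with at most $(3/\gamma)^A$ points. Let $\Pi$ consist of the Markov policies that use a net point at each step and observation.

Round any Markov policy to a member of $\Pi$. In every environment, the two episode laws are within total variation distance $H\gamma$. Each one-step KL divergence equals $\log A$ minus an entropy. It lies in $[0,\log A]$, and rounding changes it by at most $\gamma\log(A/\gamma)$, by Lemma~\ref{lem:aux}(iv). Since $\eta\ge1$, the two values differ by at most
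\[
H\gamma(1+H\log A)+H\gamma\log(A/\gamma).
\]
This is at most $1/T$ for some $\gamma=1/\mathrm{poly}(H,A,T)$. Then $\log N=O(HSA\log(HAT))$, and Theorem~\ref{thm:main} applies with $B=\max\{\eta,\log A\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cce}]
Fix the policies of the other players in episode $t$. Given the history and action of player $i$, the conditional law of its next observation, or of its final reward, does not depend on its own policy. Indeed, its own action probabilities are functions of its history and cancel in Bayes' rule. Player $i$ therefore faces an environment in the sense of Section~\ref{sec:prelim}, determined by the past, and $J_t$ is its utility. Its expected gain from a fixed deviation in $\Pi_i$ is at most its regret divided by $T$. Apply Theorem~\ref{thm:main} to each player with confidence $\delta/k$.
\end{proof}

\subsection{General Preference Model}

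\begin{proof}[Proof of Theorem~\ref{thm:pref}]
Let $P(\omega\succ\pi)$ be the probability that $\omega$ is preferred to a trajectory of $\pi$ with the same first observation. Write $D(\pi)=\KL(\Pp^\pi\|\Pp^{\pi^\dagger})$.

Since $\Gap(\pi^\dagger)=0$ and $P(\pi^\dagger\succ\pi^\dagger)=1/2$, the policy $\pi^\dagger$ is optimal in the environment with mean reward $P(\omega\succ\pi^\dagger)$. By Lemma~\ref{lem:gibbs}, it agrees with the Gibbs policy of that environment at all reachable histories. The modification in Corollary~\ref{cor:real} therefore preserves its law. Moreover, for every $\pi$,
\begin{equation}\label{eq:eq}
P(\pi\succ\pi^\dagger)-\eta^{-1}C(\pi)=\tfrac12-\eta^{-1}C(\pi^\dagger)-\eta^{-1}D(\pi).
\end{equation}
Using $P(\pi^\dagger\succ\pi)=1-P(\pi\succ\pi^\dagger)$, we can rewrite this as
\begin{equation}\label{eq:eq2}
P(\pi^\dagger\succ\pi)-\eta^{-1}C(\pi^\dagger)-\bigl(\tfrac12-\eta^{-1}C(\pi)\bigr)=\eta^{-1}D(\pi).
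\end{equation}
In round $t$, \texttt{SMS} faces an environment with $J_t(\pi)=P(\pi\succ\pi_t)-\eta^{-1}C(\pi)$. At $\pi=\pi_t$, the left side of Eq.~\eqref{eq:eq2} is $J_t(\pi^\dagger)-J_t(\pi_t)$. Hence
\begin{equation}\label{eq:sumD}
\eta^{-1}\sum_tD(\pi_t)\le\Reg(T).
\end{equation}

It remains to bound $\Gap(\pi)$ in terms of $D(\pi)$. Put $f(\omega)=P(\omega\succ\pi)-P(\omega\succ\pi^\dagger)$. Let $v(x_1)$ be the total variation distance between $\Pp^\pi$ and $\Pp^{\pi^\dagger}$ given $x_1$. Then $|f(\omega)|\le v(x_1)$, and $\E[v(x_1)^2]\le D(\pi)/2$ by Pinsker's inequality. For any $\pi'$, Eq.~\eqref{eq:eq} and Lemma~\ref{lem:aux}(iii), applied conditionally on $x_1$, give
\begin{align*}
P(\pi'\succ\pi)-\eta^{-1}C(\pi')
&=\tfrac12-\eta^{-1}C(\pi^\dagger)+\E^{\pi'}[f]-\eta^{-1}D(\pi')\\
&\le\tfrac12-\eta^{-1}C(\pi^\dagger)+\E^{\pi^\dagger}[f]+\tfrac\eta2\E[v(x_1)^2]\\
&\le P(\pi^\dagger\succ\pi)-\eta^{-1}C(\pi^\dagger)+\tfrac\eta4D(\pi).
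\end{align*}
With Eq.~\eqref{eq:eq2}, this yields $\Gap(\pi)\le(\eta^{-1}+\eta/4)D(\pi)$. By Eq.~\eqref{eq:sumD}, $\sum_t\Gap(\pi_t)\le(1+\eta^2/4)\Reg(T)$. Theorem~\ref{thm:main} with $B=\eta$ completes the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Both steps of the recursion preserve the interval $[0,1]$. For any policy $\pi$, telescoping gives
\[
\eta^{-1}\E^\pi[\log\nu_H^{\pi^\star}]
=\E^\pi\sum_h\bigl(Q^\star(s_h,a_h)-V^\star(s_h)\bigr)=\E^\pi[r]-\E[V^\star(s_1)].
\]
Thus $J(\pi)=\E[V^\star(s_1)]-\eta^{-1}\E^\pi[\log(\nu_H^\pi/\nu_H^{\pi^\star})]$. The last expectation equals $\KL(\Pp^\pi\|\Pp^{\pi^\star})$, which vanishes at $\pi=\pi^\star$.
\end{proof}

\begin{lemma}[Standard Information Inequalities]\label{lem:aux}
Let $P$ and $Q$ be probability measures.
\begin{enumerate}
\item[(i)] If $Q(E)\le e^{-u}P(E)$ for an event $E$, then $\KL(P\|Q)\ge(u-1)P(E)$.
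\item[(ii)] For disjoint events $E_i$, we have $\KL(P\|Q)\ge\sum_i\bigl(\sqrt{P(E_i)}-\sqrt{Q(E_i)}\bigr)^2$.
\item[(iii)] If $|f|\le v$, then $\E_P[f]-\eta^{-1}\KL(P\|Q)\le\E_Q[f]+\eta v^2/2$.
\item[(iv)] If $P$ and $Q$ are distributions on $A\ge2$ points and $\|P-Q\|_1\le\gamma\le1/2$, then their entropies differ by at most $\gamma\log(A/\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By data processing, $\KL(P\|Q)$ is at least the sum, over the cells $E$ of any partition, of the nonnegative terms
\[
P(E)\log\frac{P(E)}{Q(E)}-P(E)+Q(E).
\]
Keeping one term gives (i). By $\log z\le z-1$ at $z=\sqrt{Q(E)/P(E)}$, each term is at least $(\sqrt{P(E)}-\sqrt{Q(E)})^2$, which gives (ii). In (iii), the Gibbs variational principle bounds the left side by $\eta^{-1}\log\E_Q[e^{\eta f}]$, and Hoeffding's lemma gives the result. Part (iv) is the $\ell_1$ continuity bound for entropy \citep[Theorem~17.3.3]{cover2006}.
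\end{proof}

\end{document}
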